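# Minimalist Softmax Attention Learns One Unit of Influence: Exact Training Times for Monotone Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long gradient descent needs to train one softmax attention head on a fixed monotone Boolean function whose inputs are hidden among $d$ independent bits. The head finds the relevant bits in order of decreasing influence. This takes $\Theta(d)$ steps until their influences add up to one. Once the total exceeds one, each less influential bit used by the optimal head takes $e^{\kappa d+o(d)}$ steps, and we give $\kappa>0$ in closed form.

When the influences are equal, sampling noise breaks the tie, and the delay becomes $\exp(\Theta(d/\sqrt n))$ for $n$ examples. For the majority of five bits, training remains superpolynomial from polylogarithmic sample sizes up to order $d^2/\log^2 d$. A trainable value scalar removes the barrier for independent tokens. It does not remove it when the context contains earlier reasoning steps: a single OR gate can take exponential time under full teacher forcing.

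## 1 Introduction

We compute the training time of the minimalist softmax head of Hu, Zhang, Su, Song and Liu [HZS+25] on every monotone function of a fixed number of hidden bits. The answer is governed by the influences of those bits, and it changes from linear to exponential at total influence one.

Intermediate supervision can make a Boolean task much easier to learn. Kim and Suzuki [KS25] prove this for parity. Hu et al. prove it for AND and OR with a head that has no feed-forward layer: when pairwise products are supplied as hints, one large gradient step moves the attention onto the hidden bits. They conclude that missing supervision is the only obstacle for this architecture.

Their hard case is statistical, since almost every label of a long AND is zero. Their easy case concerns gates with two interchangeable inputs. This leaves the general question open:

> When the labels are informative, which Boolean functions does gradient descent teach the head to attend to, and how long does it take?

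**Theorem 1.1 (One unit of influence; informal version of Theorems 4.1 and 4.2).** The head finds bits in $\Theta(d)$ steps until their total influence reaches one. After the total exceeds one, any less influential bit used by the optimal head takes $e^{\kappa d+o(d)}$ steps, with an explicit $\kappa>0$. Infinite data does not help.

**Theorem 1.2 (Samples against time; informal version of Theorem 4.3).** If all influences are equal and a proper subset of them sums to more than one, then $\sqrt n\log(\text{training time})/d$ has an explicit positive limit in distribution.

**Theorem 1.3 (Trainable values; informal version of Theorems 4.4 and 4.5).** With one trainable value scalar, gradient flow takes polynomial time on independent tokens. On the trace of a monotone circuit it can still take exponential time.

**Contributions.**

- **Matching upper and lower bounds.** We obtain the exponent itself, for discrete gradient descent from zero initialization on a finite sample. For example, on uniform bits the function $(x_1\wedge x_2)\vee(x_3\wedge x_4)\vee(x_5\wedge x_6\wedge x_7)$ takes $(12/7)^{d/4+o(d)}$ steps.
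- **An obstacle that survives teacher forcing.** The slow targets can be individual gates, with their values supplied to the learner. The delay comes from the softmax parametrization.

## 2 Related Work

The benefit of intermediate labels was established for recurrent networks in [WLS23] and for attention in [KS25, HZS+25]. Their lower bounds say that the labels or the gradients reveal too little. In our setting the first gradient already distinguishes every relevant bit.

**Training Dynamics of Attention.** Convergence is known for sparse token selection [WWHL24], for a class of teacher models [ZZGC26], and for preconditioned training [GSB26]. Varre, Rofin and Flammarion [VRF26] show that gradient flow drives softmax outputs toward low entropy. We are not aware of published work that determines the training time across monotone Boolean targets.

**Slow Convergence of Softmax Parametrizations.** The closest lower bounds come from reinforcement learning. Mei et al. [MXD+20] show slow escape from unfavorable initializations. Li et al. [LWC+21] construct long-horizon decision processes on which policy gradient takes exponential time. Our main theorem uses a uniform start, independent bits, and a loss that is convex in the attention weights.

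**Techniques.** Conservation of the sum of the logits is standard [AKLM21]. Viewing gradient flow as a mirror flow after a change of time appears in [AMN+21]. Piecewise linear limits in which coordinates enter one at a time are known for diagonal linear networks [Ber23, PF23]. We use all three ideas. The exponent comes from an additional accounting identity for the attention spent on irrelevant tokens.

## 3 Preliminaries and Problem Setup

**Notation.** Logarithms are natural, $z_+=\max(z,0)$, and $\|\cdot\|$ is the Euclidean norm. The input $x\in\{0,1\}^d$ has independent Bernoulli($\mu$) coordinates, and $\sigma^2=\mu(1-\mu)>0$.

The label is $y=f(x)$, where $f$ is monotone and depends on exactly the bits in a set $b$ of size $k\ge1$. The *influence* $c_j$ is the probability that flipping $x_j$ changes $f$. Thus $\mathrm{Cov}(x_j,y)=\sigma^2c_j$. We number the bits so that $c_1\ge\dots\ge c_k>0$.

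**Softmax Attention Layer.** As in [HZS+25], the head has logits $w\in\mathbb R^d$, attention $p=\mathrm{softmax}(w)$, and output $\langle p,x\rangle$. On $n$ independent examples it is trained by

$$L(w)=\frac1{2n\sigma^2}\sum_{i=1}^n(\langle p,x^i\rangle-y^i)^2,\qquad w(t+1)=w(t)-\eta\nabla L(w(t)),\qquad w(0)=0.$$

We write $n=\infty$ for the population loss.

**Problem Setup.** Let $\lambda^\star\ge0$ be the least number with $\sum_j(c_j-\lambda^\star)_+\le1$. Put $q_j=(c_j-\lambda^\star)_+$, and let $s$ be the number of positive entries of $q$. If $n\gg\log d$, then with high probability every minimizer of the loss over attention vectors is within $o(1)$ of $q$ (Appendix B).

**Definition 3.1 (Training times).** Fix $\delta>0$. Bit $j$ is *found* at the first step with $p_j\ge\delta$, and is *waiting* before then. Let $T_r$ be the first step by which $r$ bits have been found. Let $T^\star$ be the first step with $\|p-q\|\le\delta$.

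**Remark 3.2 (Teacher forcing).** The teacher-forcing loss of [HZS+25] is a sum over attention columns, one for each hint. Each column evolves separately by the rule above, with $f$ equal to the gate that produces its hint. Our results therefore apply to each column when $\Theta(d)$ hidden bits are supervised through gates of bounded fan-in.

## 4 Main Theory

In Theorems 4.1–4.3, $f$ and $\mu$ are fixed, $\delta$ is a sufficiently small constant, and $0<\eta\le1/6$. We let $d\to\infty$ with $n/\log d\to\infty$. Implied constants depend only on $f,\mu,\delta$.

### 4.1 Upper Bound: One Unit of Influence in Linear Time

**Theorem 4.1.** Let $r\le k$ and suppose $c_1+\dots+c_{r-1}<1$. With probability at least $1-1/d$,
$$\eta T_r=\Theta(d).$$

This covers the pairwise hints of [HZS+25], where $c_1=c_2=1/2$. The proof is in Appendix D.

### 4.2 Matching Bounds: The Remaining Bits

For $z_1\ge\dots\ge z_k>0$, define $\kappa_1=0$ and

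$$\psi_i=\frac{1-\sum_{j<i}(z_j-z_i)}{z_i},\qquad \rho_i=\frac{\max_{l\le i}\psi_l}{\psi_i},\qquad \kappa_r(z)=\max_{2\le i\le r}\frac{\log\rho_i}{i-1}.$$

At $z=c$ we have $\psi_i>0$ for all $i\le s$.

**Theorem 4.2 (Exact exponent).** With probability at least $1-1/d$, for every $r\le s$ the $r$-th bit found has influence $c_r$, and
$$\log(\eta T_r)=d\,\kappa_r(c)+O\Big(\log d+d\sqrt{\tfrac{\log d}{n}}\Big).$$
The same estimate with $r=s$ holds for $T^\star$. Moreover, $\kappa_r(c)>0$ if and only if
$$\sum_{j:\,c_j>c_r}c_j>1.$$

*Proof Sketch.*

**Step 1: Changing Variables.** Put $u_j=e^{-w_j}$ and $Z=\sum_je^{w_j}$, and let a clock advance by $\eta/Z$ per step. On this clock each $u_j$ moves almost piecewise linearly. A bit is found when its $u_j$ is nearly zero.

**Step 2: Running Out of Attention.** A found bit seeks attention equal to its influence. Irrelevant bits supply this attention until the total demand exceeds one. After that, their common value $U$ of $u_j$ grows. It equals about $\rho_i$ when the $i$-th bit is found.

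**Step 3: Stopping the Clock.** The logits sum to zero. Nearly $d$ of them equal $-\log U$, and only $i-1$ found bits balance them. Hence $Z\approx U^{d/(i-1)}$, and the clock runs exponentially slowly.

The full proof is in Appendix E. ∎

When all influences are equal, $\kappa_r(c)=0$. The next theorem identifies the term that then dominates.

**Theorem 4.3 (Equal influences).** Suppose $c_1=\dots=c_k=\bar c$. Let $G_1\ge\dots\ge G_k$ be the ordered coordinates of a centered Gaussian vector with the covariance of $\big((x_j-\mu)(y-\mu)/\sigma^2\big)_{j\in b}$. If $\log^2d\ll n\ll d^2/\log^2d$, then for $2\le r\le k$,
$$\frac{\sqrt n}{d}\log(\eta T_r)\ \xrightarrow{\ \text{law}\ }\ \max_{2\le i\le r}\frac1{i-1}\sum_{l<i}\Big(l-\frac1{\bar c}\Big)_+(G_l-G_{l+1}).$$
The same holds for $T^\star$ with $r=k$. The limit is almost surely positive if $(r-1)\bar c>1$, and zero otherwise. If $n=\Omega(d^2/\log^2d)$, then $\log(\eta T^\star)/\log d$ is bounded in probability.

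**Discussion.** The table gives the time to find every relevant bit at a constant step size. The two middle rows hold in probability, for $\log^2d\ll n\ll d^2/\log^2d$.

| Target | $\mu$ | Influences | Steps |
|---|---|---|---|
| AND or OR of $k$ bits | $1/2$ | $2^{1-k}$ each | $\Theta(d)$ |
| AND of three bits | $4/5$ | $16/25$ each | $\exp\Theta(d/\sqrt n)$ |
| Majority of five bits | $1/2$ | $3/8$ each | $\exp\Theta(d/\sqrt n)$ |
| $x_1x_2\vee x_3x_4\vee x_5x_6x_7$ | $1/2$ | four of $21/64$, three of $9/64$ | $(12/7)^{d/4+o(d)}$ |

- **The delay affects predictions.** For majority of five, the optimal head classifies perfectly when thresholded at $1/2$. On all but $O(1/\eta)$ steps between $T_3$ and $T_4$, the trained head computes a majority of three and has error $3/16$ (Appendix F).
- **One large step does not suffice in general.** At $n=\infty$, one step of any size gives $p_j\propto e^{\eta c_j/d}$. If $p_j\ge\delta$, then $e^{\eta c_j/d}\ge\delta d$, so $p_j/p_1\le(\delta d)^{-(c_1-c_j)/c_j}$. Only bits of maximal influence can be found this way.
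- **Noisy hints can be faster.** Flipping labels independently with probability $\nu<1/2$ replaces $c$ by $(1-2\nu)c$ and leaves the proofs unchanged. For majority of five, any fixed $\nu\in(1/6,1/2)$ gives $\eta T_5=\Theta(d)$.

### 4.3 Trainable Values and Reasoning Traces

Now give the head a value scalar $v$, so that its output is $\mu+v(\langle p,x\rangle-\mu)$. Train $(w,v)$ by gradient flow on the population squared loss, normalized as above. The starting point $(0,1)$ is the minimalist head.

**Theorem 4.4 (Independent tokens).** For every fixed monotone $f$ and every $\mu$, there is $C$ such that, for all $\alpha\in(0,1)$,
$$\|vp-c\|\le\alpha\quad\text{at all times } t\ge Cd^5\alpha^{-8}.$$

In a chain of thought, the context also contains earlier gate values. Consider the $d$ tokens
$$x_1,\quad x_2,\quad x_3,\quad x_4=x_1\vee x_3,\quad x_5=x_4\vee x_2,\quad x_6=\dots=x_d=x_3,$$
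where $x_1,x_2,x_3$ are independent Bernoulli($\mu$). This is the trace of a monotone circuit that carries one value through many layers. The next gate, supplied by the teacher, is $y=x_1\vee x_2$.

**Theorem 4.5 (Full teacher forcing).** Fix a sufficiently small $\mu>0$. Attention $(1/2,1/2)$ on the two parents, with $v=2$, has loss $O(\mu)$ and computes $y$ exactly after thresholding at $1/2$. Nevertheless, gradient flow satisfies
$$\min(p_1,p_2)<1/20\qquad\text{and}\qquad L\ge1/8$$
up to time $\Omega\big((5/4)^{d/4}\big)$.

Both proofs are in Appendix G.

### 4.4 Practical Implications

**Choosing Hints.** For a minimalist head, the influences of an intermediate gate matter as well as its fan-in. Biasing the inputs makes a long AND easier to observe, but can also push its influences past the threshold.

**Interpreting Simplified Models.** Two common simplifications can change the training time exponentially. A population loss with symmetric initialization hides the delay of Theorem 4.3. Freezing the value creates the delay that Theorem 4.4 removes.

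## 5 Conclusion

Gradient descent on a minimalist softmax head finds one unit of influence quickly. The cost of going further is given by an explicit exponent, or by an explicit limit law when all influences are equal. Informative supervision alone therefore does not guarantee efficient training, and Theorem 4.5 shows that this remains true with a trainable value.

# Appendix

**Roadmap.** Appendix A states the limitations. Appendices B and C develop the tools. Appendices D, E and F prove Theorems 4.1, 4.2 and 4.3. Appendix G treats trainable values.

## A Limitations

The function $f$ is fixed as $d$ grows, and the loss is squared error. The lower bounds concern attention weights under the stated training rules. They do not apply to all algorithms: for independent bits, sorting the logits after one step identifies $b$. We do not cover large adaptive steps, preconditioning, or several heads combined into one output. Theorems 4.4 and 4.5 are proved for population gradient flow only.

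## B Probability Tools and Algebra Facts

Since $\sum_jp_j=1$, we may subtract $\mu$ from every bit and from the label. This gives
$$L=\tfrac12p^\top(\mathrm{Id}+N)p-\theta^\top p+\text{const}.$$
Here $\mathrm{Id}+N$ and $\theta$ are the sample means of $(x-\mu\mathbf 1)(x-\mu\mathbf 1)^\top/\sigma^2$ and $(x-\mu\mathbf 1)(y-\mu)/\sigma^2$. Thus $\mathbb EN=0$ and $\mathbb E\theta=c$. Put
$$\varepsilon_0=\frac{\log d}{n}+\frac{\log d}{d}.$$

**Lemma B.1.** There is $\xi=O(\sqrt{\log d/n})$ such that, with probability at least $1-1/d$, all entries of $N$ and $\theta-c$ have absolute value at most $\xi$, and
$$\Big|\sum_{i\notin b}\theta_i\Big|+\max_j\Big|\sum_{i\notin b}N_{ij}\Big|=O(d\varepsilon_0).$$

*Proof.* By Bernstein's inequality, an average of $n$ independent bounded variables of variance $\nu$ deviates from its mean by $O(\sqrt{\nu\log d/n}+\log d/n)$, except with probability $d^{-4}$. For the entries, $\nu=O(1)$. For the sums divided by $d$, each example contributes a bounded factor times $d^{-1}\sum_{i\notin b}(x_i-\mu)$, so $\nu=O(1/d)$. Use $\sqrt{\log d/(nd)}\le\varepsilon_0$ and a union bound. ∎

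We work on this event through Appendix F. Renumber bits of equal influence so that $\theta_1\ge\dots\ge\theta_k$.

Since $c_j-q_j=\min(c_j,\lambda^\star)$, every probability vector $p$ satisfies
$$\langle p-q,c-q\rangle\le\lambda^\star(1-\|q\|_1)=0.\tag{1}$$
Hence $\|p-c\|^2\ge\|q-c\|^2+\|p-q\|^2$. On the simplex, $L=\frac12\|p-c\|^2+\text{const}+O(\xi)$, and $q$ is within $d^{-1/2}$ of the simplex. So every minimizer is within $o(1)$ of $q$.

**Fact B.2.** Let $S_l=z_1+\dots+z_l$. Whenever $\psi_i>0$,
$$\rho_i=1+\frac1{\psi_i}\sum_{l<i}(S_l-1)_+\Big(\frac1{z_{l+1}}-\frac1{z_l}\Big).\tag{2}$$
For $z$ near $c$ and $i\le s$, we have $\psi_i=\Omega(1)$, and $\kappa_i$ is Lipschitz.

*Proof.* Direct subtraction gives $\psi_{l+1}-\psi_l=(1-S_l)(1/z_{l+1}-1/z_l)$. So $\psi_l$ first rises and then falls, which gives (2). For $i\le s$,
$$\sum_{j<i}(c_j-c_i)\le\sum_{j<i}q_j\le1-q_i.$$
This bounds $\psi_i$ below, and the Lipschitz property follows. ∎

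## C Training Dynamics

Call bits $1,\dots,s$ *main*, the other bits of $b$ *minor*, and the rest *irrelevant*. Put $\gamma=q_s/4$ and take $\delta\le\min\{\gamma,1/(2k)\}$. Set $\varepsilon=\varepsilon_0$ if all influences on $b$ are equal, and $\varepsilon=\varepsilon_0+\xi$ otherwise.

At each step define
$$Z=\sum_je^{w_j},\quad u_j=e^{-w_j},\quad g=(\mathrm{Id}+N)p-\theta,\quad\lambda=-\langle p,g\rangle,\quad\Delta_j=g_j+\lambda.$$
Then $p_j=1/(Zu_j)$ and $\partial L/\partial w_j=p_j\Delta_j$. These derivatives sum to zero, so $\sum_jw_j=0$ and $Z\ge d$. By Lemma B.1,
$$|\Delta_j-(p_j-c_j+\lambda)|\le2\xi,\qquad\|g\|_\infty\le2,\qquad|\Delta_j|\le4.\tag{3}$$

Let $h=\eta/Z$. Summing over the steps before time $t$, define
$$\tau=\sum h,\qquad P_j=\sum hp_j,\qquad U=1+\sum h\lambda.$$
We call $\tau$ the *clock*. Note that $\sum_jP_j=\tau$. Also put $W=\sum_{j\in b}w_j$ and $\Pi=\sum_{j\in b}P_j$.

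Since $0\le e^z-1-z\le z^2$ for $|z|\le1$, one step changes $u_j$ by $h\Delta_j+\omega_j$, where
$$0\le\omega_j\le u_j(\eta p_j\Delta_j)^2\le\min\{3hp_j,\ \tfrac23h|\Delta_j|\}.\tag{4}$$
In particular, $u_j$ changes by at most $7h$. With $e_j=\sum\omega_j$ we obtain
$$u_j=U+P_j+(NP)_j-\theta_j\tau+e_j,\qquad0\le e_j\le3P_j.\tag{5}$$

**Lemma C.1 (Descent).** $\sum_t\eta\|\nabla L(w(t))\|^2\le8$.

*Proof.* Along a unit direction in $w$, the first two derivatives of $p$ have $\ell_1$ norms at most $1$ and $2$. The entries of $\mathrm{Id}+N$ and $g$ are at most $2$ in absolute value. So the second derivative of $L$ is at most $6$, and each step lowers $L$ by at least $\frac\eta2\|\nabla L\|^2$. By (3), $L$ varies by at most $4$ on the simplex. ∎

Call a set of steps *negligible* if it has $O(1/\eta)$ members. Together, such steps move each logit by $O(1)$ and the clock by $O(1/d)$. By Lemma C.1, the steps with $\|\nabla L\|$ above any fixed positive constant are negligible.

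**Lemma C.2 (Ordinary steps).** The steps with $\lambda>\lambda^\star+\gamma$ are negligible. Call all other steps *ordinary*. On an ordinary step, if a main bit has $p_j<\delta$, then $w_j$ rises by at least $\gamma\eta p_j$ and $u_j$ falls by at least $\gamma h/3$.

Consequently $T_s<\infty$ and $\tau(T_s)=O(1)$. For every main bit and all $t'\le t$,
$$w_j(t)\ge\min\Big\{w_j(t'),\ \min_{[t',t]}\log Z\Big\}-O(1).\tag{6}$$

*Proof.* Suppose $\lambda>\lambda^\star+\gamma$. Then $\sum_j(c_j-\lambda)_+\le1-\gamma$, so one of two cases holds.

- Some $j\in b$ has $p_j-(c_j-\lambda)_+\ge\gamma/(2k)$. Then $p_j\Delta_j=\Omega(1)$ by (3).
- The irrelevant bits have total attention at least $\gamma/2$. Then $-\sum_{j\in b}p_j\Delta_j=\sum_{i\notin b}p_i\Delta_i=\Omega(1)$.

In both cases $\|\nabla L\|=\Omega(1)$.

On an ordinary step, (3) gives $\Delta_j\le-\gamma$ for a main bit with $p_j<\delta$. The two rates follow, using (4).

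Before $T_s$, some main bit has been waiting throughout. Its $u_j$ starts at $1$ and stays positive, so $\tau\le3/\gamma+o(1)$. While $\tau=O(1)$, all $u_j=O(1)$. The zero sum of the logits then gives $Z\le e^{O(d)}$. Thus $h$ is bounded away from zero and $T_s$ is finite.

For (6), start from the last time in $[t',t]$ with $p_j\ge\delta$, or from $t'$ if there is none. After at most one step, only negligible steps can lower $w_j$. ∎

From now on we consider times with $\tau\le\tau(T_s)+\sqrt\varepsilon$. At these times $\tau$, $U$ and all $u_j$ are $O(1)$.

**Lemma C.3 (Irrelevant bits).** Every irrelevant bit has $u_i\ge1/2$. Moreover,
$$W=d\log U+O(d\varepsilon_0),\qquad U\ge1-O(\varepsilon_0),\tag{7}$$
and $(NP)_j=O(\varepsilon_0+\xi\Pi)$ for $j\in b$.

*Proof.* Suppose $u_i\ge1/2$ for all irrelevant bits at all earlier times. Then $P_i\le2\tau/d$, so (5) gives
$$u_i-U=(NP)_i-\theta_i\tau+O(1/d)=O(\xi+1/d).$$
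Also $\sum_{i\notin b}\log u_i=W\ge-O(1)$. Hence some irrelevant $u_i$ is at least $1-O(1/d)$, and all are at least $1/2$. This completes the induction.

By Lemma B.1, $\sum_{i\notin b}(u_i-U)=O(d\varepsilon_0)$. Expanding each $\log u_i$ around $U$ leaves a total remainder $O(d(\xi+1/d)^2)=O(d\varepsilon_0)$. This proves the first part of (7), and $W\ge-O(1)$ gives the second.

Finally, irrelevant bits have $P_i=\bar P(1+O(\xi+1/d))$, where $\bar P=\sum h/(ZU)=O(1/d)$. Lemma B.1 gives $\sum_{i\notin b}N_{ji}P_i=O(\varepsilon_0)$. The bits in $b$ contribute at most $\xi\Pi$. ∎

**Lemma C.4 (Relevant bits).** Minor bits have $|w_j|=O(1)$, so only main bits are found. Put $a=\tau/U$. For $t\le T_s$, $j\in b$ and $i\le s$,
$$P_j=(\theta_j\tau-U)_++O(\varepsilon),\tag{8}$$
$$a\le1/\theta_i+O(\varepsilon)\ \text{ if }t\le T_i,\qquad a\ge1/\theta_i-O(\varepsilon)\ \text{ if }t\ge T_i.\tag{9}$$
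The $i$-th bit found has influence $c_i$.

*Proof.* Consider a waiting main bit. On an ordinary step, $hp_j$ is at most the increase of $w_j$ divided by $\gamma Z$. The sum of these increases differs from $w_j$ by $O(1)$, and $Z\ge\max\{d,e^{w_j}\}$. So up to the time it is found,
$$P_j=O\Big(\frac1d+\int_0^\infty\frac{dz}{d+e^z}\Big)=O\Big(\frac{\log d}d\Big).$$
From that time on, (6) gives $u_j=O(1/d)$. By (4) and Lemma C.1, its later remainders $\omega_j$ sum to $O(1/d)$. Thus $e_j=O(\varepsilon_0)$ throughout.

Write $\varepsilon'=\varepsilon_0+\xi\Pi$. By (5) and Lemma C.3, each main bit satisfies
$$u_j-P_j=U-\theta_j\tau+O(\varepsilon').\tag{10}$$
Both $u_j$ and $P_j$ are nonnegative, and one of them is $O(\varepsilon_0)$. This proves (8) for main bits, with error $O(\varepsilon')$.

Before $T_i$, one of the bits $1,\dots,i$ is waiting. So (10) gives the upper bound in (9), again with error $O(\varepsilon')$. One further step changes $a$ by $O(1/d)$.

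For a minor bit, (5) now gives $u_j\ge U(1-\theta_j/\theta_s)-o(1)=\Omega(1)$. Hence $|w_j|=O(1)$, $P_j=O(1/d)$, and (8) holds for it too. From $T_i$ on, some main bit with index at least $i$ has been found. Equation (10) then gives the lower bound in (9).

It remains to check that $\varepsilon'=O(\varepsilon)$. In general $\Pi\le\tau=O(1)$. If all influences are equal, then $s=k$ and the $\theta_j$ on $b$ differ by at most $2\xi$. The bounds just proved give $\Pi=O(\xi+\varepsilon_0)$ for $t\le T_s$, so $\varepsilon'=O(\varepsilon_0)$.

When bit $j$ is found, both terms on the left of (10) are small, so $a=1/\theta_j+o(1)$. Comparing with (9) identifies its influence. ∎

**Lemma C.5 (Growth of the normalizer).** For $t'\le t$,
$$\log\frac{Z(t)}{Z(t')}\le\max_{t''\in[t',t]}\big(W(t)-W(t'')\big)+O(1)\le O\big(1+d(\tau(t)-\tau(t'))\big).\tag{11}$$
Every found bit keeps attention $\Omega(1)$. If $\tau(t)\ge2/d$, then
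$$\Omega(Z(t)/d)\le\eta t\le O\Big(\max_{t'<t}Z(t')\Big).\tag{12}$$

*Proof.* Let $t''$ minimize $Z$ on $[t',t]$. By (6) and Lemma C.4, no relevant logit is more than $O(1)$ lower at $t$ than at $t''$. Hence none is more than $W(t)-W(t'')+O(1)$ higher. Irrelevant bits contribute at most $2d$ to $Z$. This proves the first inequality in (11). The second holds because their total attention is at most $2d/Z$, so one step changes $W$ by at most $8dh$.

For a found bit, let $t'\le t$ be the last time with $p_j\ge\delta$. Then $u_j(t')=O(1/d)$, so Lemma C.2 gives $\tau(t)-\tau(t')=O(1/d)$ and $w_j(t)\ge w_j(t')-O(1)$. By (11), $p_j(t)=\Omega(1)$.

Finally, $\eta t=\sum Zh$. The upper bound in (12) follows from $\tau=O(1)$. For the lower bound, (11) shows that $Z=\Omega(Z(t))$ during the last $1/d$ units of clock time. ∎

## D Upper Bound

*Proof of Theorem 4.1.* The hypothesis gives $\sum_j(c_j-c_r)_+<1$, so $r\le s$. Put $\beta=(1-c_1-\dots-c_{r-1})/4$ and take $\delta\le\beta/k$.

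Consider a step before $T_r$ at which the irrelevant bits have total attention at most $\beta$. The found bits have total attention at least $1-2\beta$ and total influence at most $1-4\beta$. So one of them has $p_j-c_j\ge2\beta/k$. There are two cases.

- If $\lambda\ge-\beta/k$, then $p_j\Delta_j=\Omega(1)$. These steps are negligible.
- If $\lambda<-\beta/k$, then every irrelevant bit has $\Delta_i\le2/d+\lambda+2\xi<0$. So $W$ decreases.

Thus $W$ rises by $O(1)$ over any stretch of such steps. When the irrelevant bits have attention above $\beta$, as they do initially, we have $Z\le2d/\beta$. Equation (11) now gives $Z=O(d)$ at all times before $T_r$, and (12) gives $\eta T_r=O(d)$.

Conversely, finding a bit requires $u_j$ to fall from $1$ to $O(1/d)$. Hence $\tau(T_1)=\Omega(1)$ and $\eta T_r\ge d\,\tau(T_1)=\Omega(d)$. ∎

## E Matching Bounds

**Proposition E.1.** For $r\le s$,
$$\log(\eta T_r)=d\,\kappa_r(\theta)+O(d\varepsilon).$$
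The same estimate with $r=s$ holds for $T^\star$.

*Proof.* Evaluate $\psi_i$ and $\rho_i$ at $(\theta_1,\dots,\theta_k)$, and define
$$\Psi(a)=a-\sum_{j\in b}(\theta_ja-1)_+.$$
This function is concave, Lipschitz and piecewise linear, with $\Psi(1/\theta_i)=\psi_i$. Let $B=\tau-\Pi$ be the accumulated attention on irrelevant bits. It is nondecreasing, and (8) gives the accounting identity
$$B=U\,\Psi(a)+O(\varepsilon)\qquad(t\le T_s).\tag{13}$$

**Step 1: A lower bound on $U$.** For $l\le i$, equations (7), (9) and (13) give
$$U(T_i)\psi_i+O(\varepsilon)=B(T_i)\ge B(T_l)\ge\psi_l-O(\varepsilon).$$
Therefore $U(T_i)\ge\rho_i-O(\varepsilon)$.

**Step 2: An upper bound on $U$.** Let $T_1\le t\le T_i$. By (7), there is a constant $K$ such that $U>1+K\varepsilon_0$ implies $W\ge2k\log d$. In that case $Z\ge d^2$, and the irrelevant bits have total attention at most $2/d$.

Let $t'\le t$ be the last time with $U\le1+K\varepsilon_0$. Then
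$$B(t)\le B(t')+O(1/d)=\Psi(a(t'))+O(\varepsilon).$$
On ordinary steps before $T_s$, (9) gives $\lambda a<1$, so $a=\tau/U$ increases. The other steps change $a$ by $O(1/d)$ in total. Hence $a(t')\le a(t)+O(1/d)$.

By (9) and concavity, $\Psi(a(t))=\Omega(1)$. Dividing in (13),
$$U(t)\le\frac{\max_{0\le a'\le a(t)}\Psi(a')}{\Psi(a(t))}+O(\varepsilon).$$
On this range the ratio is Lipschitz and, by concavity, nondecreasing in $a(t)$. Its value at $1/\theta_i$ is $\rho_i$. So $U(t)\le\rho_i+O(\varepsilon)$.

**Step 3: The upper bound on time.** Before $T_1$, the irrelevant bits hold at least half the attention, so $Z\le4d$. For $T_{i-1}\le t<T_i$, each of the $i-1$ found bits has logit $\log Z-O(1)$, by Lemma C.5. All logits are at least $-O(1)$. Equation (7) and Step 2 give
$$(i-1)\log Z\le W+O(1)\le d\log\rho_i+O(d\varepsilon).$$
Now (12) gives the required upper bound on $T_r$.

**Step 4: The lower bound on time.** The case $r=1$ follows from Theorem 4.1. Fix $2\le i\le r$ and a large constant $K'$. Choose $t<T_i$ with
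$$K'/d\le\tau(T_i)-\tau(t)\le(K'+1)/d.$$
At most $i-1$ bits are found strictly before $T_i$. Every other main bit waits throughout $[t,T_i)$, so its $u_j$ falls there by at least $\gamma K'/(3d)-O(1/d)\ge1/d$. Its logit at time $t$ is therefore at most $\log d$. It follows that
$$(i-1)\log Z(t)\ge W(t)-O(\log d)\ge d\log\rho_i-O(d\varepsilon).$$
The last inequality uses (7), Step 1 and $|U(t)-U(T_i)|=O(1/d)$. Apply (12) and maximize over $i$.

**Step 5: Reaching the minimizer.** Every main bit has $q_j\ge4\delta$, so $T^\star\ge T_s$. Put
$$\Phi=\langle q,u\rangle+(1-\|q\|_1)U.$$
By (1) and Lemma B.1, one step changes $\Phi$ by
$$h\langle q-p,g\rangle+\langle q,\omega\rangle\le-h(\|p-q\|^2-4\xi)+\langle q,\omega\rangle.$$
After $T_s$, the last terms sum to $O(1/d)$, as shown in the proof of Lemma C.4.

At $T_s$ we have $\langle q,u\rangle=O(1/d)$. If $\|q\|_1<1$, then $\sum_jc_j<1$, so $\rho_s=1$ and $U(T_s)\le1+O(\varepsilon)$. In either case, (7) shows that $\Phi$ can fall by only $O(\varepsilon)$ after $T_s$.

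Hence $\|p-q\|\le\delta$ within a further $O(\varepsilon)$ units of clock time, which is inside the range under consideration. By (11), $Z$ grows by a factor $e^{O(d\varepsilon)}$ at most during this period. Equation (12) finishes the proof. ∎

*Proof of Theorem 4.2.* The order of discovery is in Lemma C.4. By Fact B.2, $\kappa_r(\theta)=\kappa_r(c)+O(\xi)$, so Proposition E.1 gives the estimate. By (2), $\kappa_r(c)>0$ exactly when some $l<r$ has $c_1+\dots+c_l>1$ and $c_{l+1}<c_l$. This is the stated criterion. ∎

In the last row of the table, $s=7$, $\psi_1=\dots=\psi_4=64/21$ and $\psi_5=\psi_6=\psi_7=16/9$. Thus $\kappa_7=\frac14\log(12/7)$.

## F Equal Influences and the Majority Problem

*Proof of Theorem 4.3.* Here $s=k$ and $\varepsilon=\varepsilon_0$. By the central limit theorem, the ordered vector $\sqrt n(\theta_j-\bar c)_{j\le k}$ converges in law to $(G_1,\dots,G_k)$. Also $\psi_i\to1/\bar c$ and $S_l\to l\bar c$ in probability. So (2) gives, jointly in $i$,
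$$\sqrt n\log\rho_i\ \xrightarrow{\ \text{law}\ }\ \sum_{l<i}(l-1/\bar c)_+(G_l-G_{l+1}).$$
In the stated range $\sqrt n\,\varepsilon_0\to0$, so Proposition E.1 gives the limit.

For distinct $j,l\in b$, the variable $(x_j-x_l)(y-\mu)$ has mean zero and is nonzero whenever $x_j\ne x_l$. It therefore has positive variance, and the Gaussian coordinates are almost surely distinct. This proves the positivity criterion.

Finally, $\sqrt n\,\kappa_k(\theta)$ is bounded in probability. When $n=\Omega(d^2/\log^2d)$, both terms in Proposition E.1 are therefore $O(\log d)$ in probability. ∎

**Predictions for majority of five.** Let $T_3\le t<T_4$, and fix a sufficiently small $\zeta>0$. Outside a negligible set of steps, $\|\nabla L\|\le\zeta$.

The three found bits have attention $\Omega(1)$, so (3) gives $p_j=3/8-\lambda+O(\zeta)$ for each. Their sum is at most one, so $\lambda\ge1/24-O(\zeta)$. Since $\sum_{i\notin b}p_i\Delta_i=O(\zeta)$, the irrelevant bits have total attention $O(\zeta)$.

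The two waiting bits have total attention below $2\delta$. Thus each found bit has attention within $\delta+O(\zeta)$ of $1/3$, and thresholding gives their majority. This differs from the majority of five with probability $\frac34\cdot\frac14=\frac3{16}$.

## G Extension to Trainable Values

Let $R$ be the output minus the label, and now put $g_j=\mathbb E[R(x_j-\mu)]/\sigma^2$. The flow satisfies
$$\dot v=-\langle p,g\rangle,\qquad\dot w_j=-vp_j(g_j+\dot v).$$
As before, $\sum_jw_j=0$ and $Z\ge d$. In both settings $\mathbb E[(x_j-\mu)(y-\mu)]\ge0$ for every token. So $\dot v\ge-Cv$ for a constant $C$, and $v$ stays positive. With the clock $\dot\tau=v/Z$,
$$\frac{du_j}{d\tau}=g_j+\dot v.\tag{14}$$
Since $\int\dot v^2dt\le L(0)=O(1)$, Cauchy–Schwarz gives
$$J:=\int|\dot v|\,d\tau=O\Big(\sqrt{\tau\max v/d}\Big).\tag{15}$$

*Proof of Theorem 4.4.* Put $\beta=vp$, so that $g=\beta-c$. The norm $\|g\|$ is nonincreasing. Hence $\|\beta\|=O(1)$ and $v=O(\sqrt d)$.

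By (14), logits stay ordered by influence. So $p_1$ is the largest attention weight and the irrelevant logits are nonpositive. Also $\dot v=\langle p,c\rangle-v\|p\|^2\ge p_1(c_1-v)$, which gives $v\ge c_1$.

Fix $T\ge1$ and put $Z_*=d^2\sqrt T$. We claim that $Z=O(Z_*)$ on $[0,T]$. Consider an interval that starts at $Z=Z_*$ and on which $Z\ge Z_*$. There, irrelevant bits have $\beta_i=O(\sqrt d/Z_*)$, so
$$\int|\dot W|\,dt\le\int\sum_{i\notin b}\beta_i(\beta_i+|\dot v|)\,dt=O(1).$$
For a relevant bit there are two cases.

- If $\beta_j\le c_j/2$, then $\dot w_j\ge\beta_j(c_j/2-\dot v)\ge-\dot v^2$.
- If $\beta_j\ge c_j/2$, then $w_j\ge w_1-O(1)\ge\log Z_*-O(1)$, since $e^{w_1}\ge(Z-d)/k$.

All logits start the interval at or below $\log Z_*$. So no relevant logit falls more than $O(1)$ below its starting value. Their sum changes by $O(1)$, so none rises more than $O(1)$ above it. This proves the claim, and hence $\tau(T)=\Omega(\sqrt T/d^2)$.

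On the other hand, (14) gives
$$\frac d{d\tau}\langle c,u\rangle=-\|g\|^2+(\|c\|_1-v)\dot v.$$
Suppose $\|g(T)\|>\alpha$. Positivity of $\langle c,u\rangle$ and (15) give $\alpha^2\tau\le O(1+d^{1/4}\sqrt\tau)$. So $\tau(T)=O(\sqrt d\,\alpha^{-4})$, and $T=O(d^5\alpha^{-8})$. ∎

*Proof of Theorem 4.5.* Implied constants in this proof are absolute, for $\mu$ sufficiently small. The stated solution outputs $x_1+x_2-\mu$. Its residual is $x_1x_2-\mu$, so its loss is $L^\circ=O(\mu)$. Take $\mu$ small enough that $L^\circ\le1/40$.

Let $A_l$ be the input on which only $x_l$ equals one, for $l=1,2,3$. It has probability $\mu(1-\mu)^2$. Every token equals one on some $A_l$, so $\langle p,x\rangle\ge1/3$ on one of them. Hence
$$\mathbb E(\langle p,x\rangle-\mu)^2\ge\mu/10,\qquad\text{while}\qquad\mathbb E(y-\mu)^2\le2\mu.$$
By Cauchy–Schwarz, $\dot v<0$ whenever $v>\sqrt{20}$. So $v\le5$. It follows that $|R|=O(1)$, $\mathbb E|R|=O(\mu)$, and $|g_j|,|\dot v|=O(1)$.

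Let $T$ be the first time with $p_1,p_2\ge1/20$, possibly infinite. Before $T$, some $l\in\{1,2\}$ has $vp_l\le1/4$. The only token that is one on $A_l$ and zero on $A_3$ is $x_l$. Therefore $R(A_3)-R(A_l)\ge3/4$, and
$$L\ge\frac{1-\mu}2\cdot\frac9{32}\ge\frac18.$$
If $T=\infty$, we are done. Otherwise, convexity of the loss in $vp$ and (14) give, before $T$,
$$\frac d{d\tau}(u_1+u_2)\le L^\circ-L+(2-v)\dot v\le-\frac1{10}+3|\dot v|.$$
Thus $\tau/10\le2+3J$. By (15), for large $d$ we have $\tau(T)\le21$ and $J=O(d^{-1/2})$.

The bounded variable $x_1+x_2+x_3-x_5$ is nonzero with probability $O(\mu^2)$. Hence
$$g_1+g_2+g_3-g_5=\sigma^{-2}\,\mathbb E\big[R(x_1+x_2+x_3-x_5-2\mu)\big]=O(\mu).$$
Integrating (14) up to time $T$ gives
$$u_1+u_2+u_3-u_5=2+O(\mu)+O(d^{-1/2}).$$
At $T$ we have $u_1+u_2\le40/d$ and $u_5>0$. So $u_3(T)\ge3/2$ for small $\mu$ and large $d$.

The $d-4$ copies of $x_3$ always have equal logits. Whenever $u_3\ge5/4$, the other four logits therefore sum to at least $(d-4)\log(5/4)$, and $Z\ge(5/4)^{(d-4)/4}$. Since $|\dot u_3|=O(1/Z)$, crossing from $5/4$ to $3/2$ takes time $\Omega((5/4)^{d/4})$. ∎

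## References

- [AKLM21] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- [AMN+21] S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson, D. Soudry. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*, 2021.
- [Ber23] R. Berthier. Incremental learning in diagonal linear networks. *JMLR*, 2023.
- [GSB26] G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514, 2026.
- [HZS+25] J. Y.-C. Hu, X. Zhang, M. Su, Z. Song, H. Liu. Minimalist softmax attention provably learns constrained Boolean functions. arXiv, May 2025.
- [KS25] J. Kim, T. Suzuki. Transformers provably solve parity efficiently with chain of thought. *ICLR*, 2025.
- [LWC+21] G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.
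- [MXD+20] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, D. Schuurmans. Escaping the gravitational pull of softmax. *NeurIPS*, 2020.
- [PF23] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
- [VRF26] A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
- [WLS23] N. Wies, Y. Levine, A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.
- [WWHL24] Z. Wang, S. Wei, D. Hsu, J. Lee. Transformers provably learn sparse token selection while fully-connected nets cannot. *ICML*, 2024.
- [ZZGC26] C. Zhang, Q. Zhao, Q. Gu, Y. Cao. Transformers trained via gradient descent can provably learn a class of teacher models. arXiv:2603.22801, 2026.
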